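# The Memory Needed for Payoff-Aware Prediction of Heterogeneous Populations

Claude

*Autonomous unpublished manuscript*

## Abstract

Payoff-aware prediction forecasts how a population will move under a new payoff design. Existing guarantees assume that the population's response to payoffs depends only on its aggregate state. We ask what replaces this assumption when the population consists of $M$ groups, each following its own Riemannian game dynamic on $K$ strategies. We call the least number of state variables needed to predict the aggregate the **memory of the population**. For all smooth responses comparable to the replicator response, and almost every initial condition, we prove that the memory is exactly

$$
\dim(Z_1+\dots+Z_M)+\sum_{m=1}^M\big(K-1-\dim Z_m\big),
$$

where $Z_m$ is the space of directions in which the metric of group $m$ is integrable. Consequently, two or more groups have a shared aggregate response if and only if every group's metric is a Hessian. Replicator groups need $K-1$ variables, but giving them any nonconstant revision speed raises this number to the maximum, $M(K-1)$. For every non-Hessian response, prediction to accuracy $\varepsilon$ needs $\Omega(1/\varepsilon)$ variables in the worst case.

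## 1 Introduction

Population games track the shares of a large population that use each strategy, and a population dynamic says how payoffs move these shares [2]. Wang, Wang, Li, and Xu [1] use this framework to forecast the effect of a payoff design that has never been deployed. They learn a response matrix, the inverse of a Riemannian cost of motion [3], and apply it to the new payoffs. Their guarantees assume a shared response: one matrix, depending only on the aggregate state, converts payoffs into motion under every design.

The populations in such applications are rarely homogeneous. Creators on a content platform, for example, form communities that start in different categories and face different switching costs. Even if each community obeys the model of [1] exactly, two sequences of past designs may produce the same aggregate shares with different compositions. We therefore ask how many numbers a forecaster must retain about the past to predict the aggregate under a new design. We call this number the **memory of the population**.

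Existing work indicates what to expect at two extremes. If every metric is a Hessian, each group depends on the past only through cumulative payoffs [3], so $K-1$ variables suffice. For generic vector fields, a common input can steer all members of a finite ensemble independently [11, 12]. Neither fact decides the question for a given non-Hessian response. Nor does non-integrability alone settle it, since some non-Hessian responses aggregate exactly (Example 5.2).

We show that the boundary of the simplex removes all such exceptions for imitative responses. A constant payoff carries each group from one vertex to another, and payoff cycles have a vanishing effect near the vertices. A hidden relation between groups would force this effect to solve a linear differential equation with constant coefficients. No nonzero solution of such an equation vanishes at both ends of the time axis.

Our contributions are the following:

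- We construct an exact predictor and prove that its dimension is minimal. This gives a closed formula for the memory, with no genericity assumption on the responses.
- We show that the shared-response assumption survives pooling exactly when all groups are Hessian. Otherwise the one-step error at sampling interval $\delta$ is of order at least $\delta$, against the order $\delta^2$ obtained in [1].
- We prove that accuracy $\varepsilon$ can require $\Omega(1/\varepsilon)$ state variables, for every non-Hessian response.
- We compute the memory for imitation with switching frictions and for state-dependent revision speeds.

## 2 Related Work

**Aggregation of population dynamics.** The question of when a heterogeneous population behaves as a single agent goes back to Gorman [4]. Hopkins [5] derives aggregate dynamics from individual learning rules. Under payoff heterogeneity, Ely and Sandholm [6] show that best response dynamics aggregate, while Zusai [7] shows that dynamics with payoff-sensitive switching rates generically do not. The latter two works ask for one aggregate law that is valid for every composition. We allow the predictor to be tailored to the initial composition, and we measure how much information it needs.

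The Hessian case of our upper bound combines two known facts: the cumulative-payoff representation of Hessian dynamics [3, Section 8] and the aggregation of perturbed utility models [8]. The converse and the general formula are, to our knowledge, new.

**State dimension of controlled systems.** Nonlinear control theory expresses reachability and observability through ranks of infinite families of vector fields and differentials [9, 10]. We use this framework, including Sussmann's transported vector fields [9]. The closest results are those of Agrachev, Baryshnikov, and Sarychev [11] and Agrachev and Sarychev [12], who prove that finite ensembles are generically controllable. Structured systems can behave very differently: arbitrarily many identical, sinusoidally forced oscillators are described by three variables [13]. We compute both ranks for every system in our class.

We also borrow three ideas: mixed coordinates from information geometry [14], the use of the Borsuk–Ulam theorem to bound continuous encodings [15], and the link between translation invariance and exponential polynomials [16].

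## 3 Preliminaries

**Notations.** Fix $K\ge3$ and put $d=K-1$. Let $\Delta$ be the simplex in $\mathbb R^K$, with vertices $e_1,\dots,e_K$, interior $\Delta^\circ$, and tangent space $\mathcal T=\{z:\mathbf 1^\top z=0\}$. Derivatives, gradients, matrix inverses, and orthogonal complements are taken within $\mathcal T$. We write $\Pi_Z$ for the orthogonal projection onto $Z$. Smooth means $C^\infty$.

### 3.1 Heterogeneous Riemannian Dynamics

A Riemannian game dynamic converts a payoff vector $p$ into the motion $\dot x=R(x)p$. We call $R$ the *response* and $G=R^{-1}$ the *metric*. In the notation of [1], $R=UCU^\top$. The response is *Hessian* if $G=\nabla^2h$ on $\Delta^\circ$ for some function $h$. The basic example is the replicator response

$$
R_0(x)=\operatorname{diag}(x)-xx^\top=\sum_{i<j}x_ix_j(e_i-e_j)(e_i-e_j)^\top .
$$

The population has $M$ groups with weights $\pi_m>0$ summing to one. Its *profile* is $\mathbf x=(x^1,\dots,x^M)\in(\Delta^\circ)^M$. All groups face the same payoff vector $p_t$:

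$$
\dot x^m_t=R_m(x^m_t)\,p_t,\qquad \bar x_t=\sum_m\pi_mx_t^m. \tag{1}
$$

While a Lipschitz payoff function $w:\Delta\to\mathbb R^K$ is in force, $p_t=w(\bar x_t)$.

**Assumption 3.1.** Each $R_m$ is symmetric and smooth on the closed simplex, and $\kappa^{-1}R_0\preceq R_m\preceq\kappa R_0$ for some $\kappa\ge1$.

We impose this assumption throughout, except in Example 5.2. It covers the imitation protocols in which an agent switches from $i$ to $j$ at rate $c_{ij}(x)x_j[p_j-p_i]_+$, where $x$ is the state of the agent's group and $c_{ij}=c_{ji}$ is smooth and positive on $\Delta$. These protocols give

$$
R(x)=\sum_{i<j}c_{ij}(x)\,x_ix_j(e_i-e_j)(e_i-e_j)^\top. \tag{2}
$$

Under Assumption 3.1, $R_m\mathbf 1=0$ and row $i$ of $R_m$ vanishes when $x_i=0$. Hence solutions of (1) exist for all time and remain interior.

### 3.2 The Memory of a Population

Fix the responses, the weights, and an initial profile $\mathbf x_0$. A *history* is a piecewise continuous payoff path on a bounded interval. A profile is *reachable* if some history takes $\mathbf x_0$ to it.

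A *predictor with $n$ variables* has two parts. The first assigns to each history a summary in $\mathbb R^n$, continuously for the uniform norm on histories of each fixed length. The second is an arbitrary rule that takes the summary and a new payoff function $w$, and returns the aggregate trajectory that will follow under $w$. Both parts may depend on the responses, the weights, and $\mathbf x_0$. The *memory* is the least $n$ for which some predictor is always correct.

**Example 3.2 (Creator communities).** Creators imitate peers in their own language community, and the platform applies one reward rule to all of them. A history records past rewards. The predictor of [1] summarizes it by the current category shares, so $n=K-1$. A recurrent network summarizes it by a hidden state, and the memory bounds the size of that state from below.

## 4 Predicting Heterogeneous Riemannian Dynamics

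### 4.1 Prediction Procedure

**Integrable directions.** For a response $R$, define the subspace

$$
Z(R)=\{z\in\mathcal T:\ G(x)z=\nabla\phi_z(x)\text{ on }\Delta^\circ\text{ for some function }\phi_z\}.
$$

Since $G$ is symmetric and $\Delta^\circ$ is convex, $R$ is Hessian exactly when $Z(R)=\mathcal T$. For $z\in Z(R)$, every solution satisfies

$$
\tfrac{d}{dt}\phi_z(x_t)=z^\top p_t. \tag{3}
$$

For the replicator response, $\phi_z(x)=\sum_iz_i\log x_i$.

**The summary.** Write $Z_m=Z(R_m)$ and $Z_+=Z_1+\dots+Z_M$. After a history $p$ that leads to the profile $\mathbf x$, store

$$
\Pi_{Z_+}\int p_t\,dt\qquad\text{and}\qquad \Pi_{Z_m^\perp}x^m\quad(1\le m\le M). \tag{4}
$$

One cumulative payoff serves all integrable directions, and the other directions are stored group by group. The number of variables is

$$
n_\star=\dim Z_++\sum_{m=1}^M(d-\dim Z_m).
$$

**Proposition 4.1.** *For every initial profile, the summary (4) determines the current profile. Hence the memory is at most $n_\star$.*

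### 4.2 Theoretical Analysis

Fix a vector $a$ with $a_1>\dots>a_K$.

**Exact memory.** Our main result shows that (4) cannot be compressed, even if the only design to be evaluated is the constant payoff $a$.

**Theorem 4.2.** *For any responses satisfying Assumption 3.1 and any weights, there is an open set $\mathcal O\subseteq(\Delta^\circ)^M$ of full measure such that the following hold for every initial profile in $\mathcal O$.*

1. *The memory equals $n_\star$.*
2. *There are $T,\varepsilon>0$ such that every predictor with fewer than $n_\star$ variables errs by at least $\varepsilon$ after some history, at some time in $[0,T]$, under $w\equiv a$.*
3. *If the responses are real analytic on $\Delta^\circ$, then part 2 holds for every $T>0$, with $\varepsilon$ depending on $T$, using only histories with $\int\|p_t\|\,dt\le T$.*

Part 3 shows that, for analytic responses, the whole memory is already needed for small interventions and short forecasts.

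**Shared response.** The aggregate velocity in (1) is $\bar R(\mathbf x)p$, where $\bar R(\mathbf x)=\sum_m\pi_mR_m(x^m)$. For a population whose payoffs are redesigned over time, the shared-response condition [1, Assumption 4.2] requires $\bar R$ to be a function of $\bar x$ on the reachable profiles.

**Corollary 4.3.** *Let $M\ge2$ and $\mathbf x_0\in\mathcal O$. The population has a shared response if and only if every $R_m$ is Hessian, and the shared response is then Hessian too. Otherwise there are a constant payoff and $c>0$ such that, for all small $\delta$, every rule that predicts one step of length $\delta$ from the aggregate state and the payoff errs by at least $c\delta$ after some history.*

**Approximate prediction.** The constant $\varepsilon$ in Theorem 4.2 depends on the population. The next result gives an explicit dependence on the number of groups.

**Theorem 4.4.** *Let $R$ be a non-Hessian response and put $\rho=d-\dim Z(R)$. There are $c,L>0$, depending only on $R$ and $a$, with the following property. For every $M$, a population of $M$ equally weighted groups with response $R$ has an initial profile from which every predictor with fewer than $\rho M$ variables errs by at least $c/M$ after some history, at some time in $[0,ML]$, under $w\equiv a$.*

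Thus accuracy $\varepsilon$ over all compositions and horizons requires $\Omega(1/\varepsilon)$ variables. In the proof, a sequence of payoff cycles leaves a separate record in each group. The aggregate trajectory under $a$ then replays these records in order.

### 4.3 Practical Implications

The Hessian responses are closed under pooling, while the full class of Riemannian responses is not. This favors learning a convex potential when a memoryless model is fitted to pooled data. If the groups are not Hessian, an exact model needs $n_\star-d$ latent variables in addition to the aggregate state, however much training data is available.

## 5 Examples

**Proposition 5.1.**

1. *(Switching frictions.) Let $R$ be given by (2) with constant $c_{ij}>0$. Let $S$ be the set of strategies $i$ for which $c_{ij}$ is the same for all $j\ne i$. Then $Z(R)$ consists of the vectors in $\mathcal T$ supported on $S$.*
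2. *(Revision speed.) If $R$ is Hessian and $\alpha$ is smooth, positive, and nonconstant on $\Delta$, then $Z(\alpha R)=\{0\}$.*
3. *Every subspace of $\mathcal T$ equals $Z(R)$ for some response satisfying Assumption 3.1.*

With three strategies, any frictions that are not all equal therefore raise the memory of $M$ groups from $2$ to $2M$. Part 2 concerns a change that is usually harmless. A speed factor leaves the orbits of a single group unchanged in every game, and the revision protocols in [1, Appendix A] generate Riemannian dynamics only up to such a factor. After pooling, it raises the memory from $K-1$ to $M(K-1)$.

**Example 5.2 (The boundary condition is needed).** Let all groups use $R(x)=(1+x_1)\Pi_{\mathcal T}$, which violates Assumption 3.1. The field $z/(1+x_1)$ is a gradient only if $z$ is a multiple of $\Pi_{\mathcal T}e_1$, so $R$ is not Hessian. Yet $R$ is affine, so $\bar R(\mathbf x)=R(\bar x)$ as long as the groups remain interior.

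## 6 Conclusions

We determined how many state variables payoff-aware prediction needs in a heterogeneous imitative population. The answer depends on the responses only through their integrable directions. Cumulative payoffs account for those directions in all groups at once, and each remaining direction of each group costs one more variable. For two or more groups, the aggregate state suffices exactly when all of them are Hessian.

## Appendix A: Auxiliary Results

For a response $R$ and $b\in\mathbb R^K$, let $X_b(x)=R(x)b$, with time-one map $\exp X_b$. Let $\Phi_t=\exp(tX_a)$. The pullback of a vector field $Y$ by a diffeomorphism $g$ is $g^*Y(x)=Dg(x)^{-1}Y(g(x))$, and its flow is $g^{-1}\circ\exp(tY)\circ g$.

### A.1 Behavior at the Vertices

Let $\mathcal V$ be the space of smooth fields $Y:\Delta\to\mathcal T$ with $Y_i=0$ on $\{x_i=0\}$ for each $i$. It contains every $X_b$. The flows of its members are diffeomorphisms of $\Delta$ that preserve each face. Let $\mathcal V_0\subset\mathcal V$ consist of the fields whose derivative vanishes at every vertex.

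**Lemma A.1.** *Each $Y\in\mathcal V$ equals $R_0\tilde Y$ for a smooth $\tilde Y:\Delta\to\mathcal T$, and $Y\in\mathcal V_0$ if and only if $\tilde Y$ vanishes at every vertex. If $g$ is a composition of flows of fields in $\mathcal V$, then $Dg(e_k)$ is diagonal in the basis $(e_i-e_k)_{i\neq k}$, and $g^*Y-Y\in\mathcal V_0$.*

*Proof.* By Hadamard's lemma, $Y_i/x_i$ extends smoothly to $\Delta$. Put $\tilde Y=\Pi_{\mathcal T}(Y_i/x_i)_i$. Then $R_0\tilde Y=Y$, since $R_0\mathbf 1=0$ and $\sum_iY_i=0$. Differentiating along an edge gives

$$
DY(e_k)(e_i-e_k)=\big(\tilde Y_i(e_k)-\tilde Y_k(e_k)\big)(e_i-e_k).
$$

This proves the description of $\mathcal V_0$ and shows that $DY(e_k)$ is diagonal. The matrix $Dg(e_k)$ is a product of exponentials of such matrices, so it is diagonal too. Hence $D(g^*Y)(e_k)=Dg(e_k)^{-1}DY(e_k)Dg(e_k)=DY(e_k)$. ∎

**Lemma A.2.** *There is $\lambda>0$ such that, for each compact $Q\subset\Delta^\circ$, some constant $B$ satisfies*

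$$
\|\Phi_t(x)-e_\pm\|+\|D\Phi_t(x)\|\le Be^{-\lambda|t|},\qquad
\|\Phi_t^*Y(x)\|\le B\operatorname{Lip}(\tilde Y)\,e^{-\lambda|t|}
$$

*for all $x\in Q$, $t\in\mathbb R$, and $Y\in\mathcal V_0$. Here $e_\pm$ means $e_1$ for $t\ge0$ and $e_K$ for $t<0$.*

*Proof.* We treat $t\ge0$; for $t<0$, replace $a$ by $-a$. Write $x_t=\Phi_t(x)$. The function $a^\top x_t$ grows at rate at least $\kappa^{-1}a^\top R_0(x_t)a$, which vanishes only at vertices. By LaSalle's principle, $x_t$ converges to a vertex.

On the open edge between $e_i$ and $e_k$, the matrix $R_0$ has rank one, so $R=c(x)R_0$ with $c(x)\ge\kappa^{-1}$. Hence the continuous function $(X_a)_i/x_i$ has, at $e_k$, the strict sign of $a_i-a_k$. Near $e_k$ with $k\ne1$, the share of strategy 1 increases, so the limit must be $e_1$. On some forward invariant neighborhood $\{x_1>1-r\}$ of $e_1$, we have $\dot x_i\le-\lambda x_i$ for all $i\neq1$. By compactness, all trajectories from $Q$ enter it within a common time. This bounds $\|x_t-e_1\|$.

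Now use the coordinates $\eta=\Pi_{\mathcal T}\log x$. Then $dx=R_0(x)\,d\eta$ and $\dot\eta=\tilde X_a(x)$. The Jacobian $J_t$ of the flow in these coordinates solves

$$
\dot J_t=D\tilde X_a(x_t)R_0(x_t)J_t,\qquad J_0=I.
$$

Since $\|R_0(x_t)\|=O(e^{-\lambda t})$ is integrable, Grönwall's inequality bounds $J_t$ and $J_t^{-1}$ uniformly. Finally,

$$
D\Phi_t(x)=R_0(x_t)J_tR_0(x)^{-1},\qquad \Phi_t^*Y(x)=R_0(x)J_t^{-1}\tilde Y(x_t).
$$

The remaining bounds follow because $R_0(e_1)=0$ and $\tilde Y(e_1)=0$. ∎

### A.2 Payoff Cycles in One Group

Let $\mathcal G$ be the group generated by the maps $\exp X_b$. The map $b\mapsto\exp(X_b)(x)$ has derivative $R(x)$ at $b=0$. Thus the orbits of $\mathcal G$ in the connected set $\Delta^\circ$ are open, and $\mathcal G$ acts transitively on it.

**Lemma A.3.** *For every $x\in\Delta^\circ$,*

$$
\operatorname{span}\{(g^*X_b-X_b)(x):g\in\mathcal G,\ b\in\mathbb R^K\}=R(x)\,Z(R)^\perp .
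$$

*Proof.* For $z\in\mathcal T$, define the one-form $\omega_z=z^\top G\,dx$. Every covector at $x$ is the value of some $\omega_z$. It suffices to show that $\omega_z$ annihilates the span at $x$ if and only if $z\in Z(R)$.

The function $\omega_z(X_b)=z^\top b$ is constant, so also $(g^*\omega_z)(g^*X_b)=z^\top b$. Therefore

$$
\omega_z(g^*X_b-X_b)=(\omega_z-g^*\omega_z)(g^*X_b).
$$

For fixed $g$, the vectors $g^*X_b(x)$ span $\mathcal T$. So $\omega_z$ annihilates the span at $x$ if and only if $g^*\omega_z=\omega_z$ at $x$ for all $g\in\mathcal G$.

In that case, for $g,k\in\mathcal G$, the form $k^*(g^*\omega_z-\omega_z)=(g\circ k)^*\omega_z-k^*\omega_z$ vanishes at $x$. Hence $g^*\omega_z=\omega_z$ at $k(x)$, and thus everywhere. The condition is therefore equivalent to the vanishing of all Lie derivatives $\mathcal L_{X_b}\omega_z$. Since $\omega_z(X_b)$ is constant, Cartan's formula gives $\mathcal L_{X_b}\omega_z=d\omega_z(X_b,\cdot)$. These all vanish if and only if $d\omega_z=0$, that is, $z\in Z(R)$. ∎

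### A.3 Independence Across Groups

For a space $V$ of functions, write $V(t)=\{f(t):f\in V\}$. When the functions are continuous, $\dim V(t)$ is lower semicontinuous, so the sets defined by rank conditions below are Borel.

**Lemma A.4.** *Let $V$ be a translation invariant linear space of smooth maps $\mathbb R\to\mathbb R^d$ that tend to zero at $\pm\infty$. If $V'\subseteq V$ has finite codimension, then $V'(t)=V(t)$ for almost every $t$.*

*Proof.* By invariance, $E=V(t)$ does not depend on $t$. Let $s$ be the least integer for which some subspace $V'$ of finite codimension has $\dim V'(t)=s$ on a set $A$ of positive measure. Fix such $V'$ and $A$, and suppose that $s<\dim E$.

For $h\in\mathbb R$, the intersection of $V'$ with $\{f(\cdot+h):f\in V'\}$ has finite codimension. By minimality, its values at almost every $t$ span a space of dimension at least $s$. This space lies in $V'(t)\cap V'(t+h)$. Hence $V'(t)=V'(t+h)$ for almost every $t\in A\cap(A-h)$. The map $t\mapsto V'(t)$ is continuous on $A$, so Fubini's theorem gives $V'(t)=V'(t')$ for almost every $(t,t')\in A^2$. Thus $V'(t)$ equals a fixed proper subspace $E'\subset E$ on a set $A'$ of positive measure.

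Choose a linear functional $\ell$ that vanishes on $E'$ but not on $E$, and an accumulation point $t_0$ of $A'$. For $f\in V'$, the function $\ell f$ vanishes on $A'$, so all its derivatives vanish at $t_0$. The functionals $f\mapsto(\ell f)^{(j)}(t_0)$, $j\geq 0$, therefore descend to the finite-dimensional space $V/V'$ and are linearly dependent. So some nonzero polynomial $P$ satisfies $P(d/dt)(\ell f)(t_0)=0$ for all $f\in V$.

By translation invariance, $P(d/dt)(\ell f)=0$ on all of $\mathbb R$. A bounded solution of this equation is a finite sum of sinusoids and a constant, and such a sum tends to zero only if it is zero. Hence $\ell$ vanishes on $E$, a contradiction. ∎

Write $\Phi^m_t$ for the flow of $R_ma$.

**Lemma A.5.** *Let $\mathcal W$ be a linear space of tuples $Y=(Y^1,\dots,Y^M)$ of smooth vector fields on $\Delta^\circ$, or of smooth one-forms. Suppose that $\mathcal W$ is invariant under $Y\mapsto((\Phi^m_t)^*Y^m)_m$ for all $t$, and that each $(\Phi^m_t)^*Y^m$ tends to zero pointwise as $t\to\pm\infty$. Put $E_m(x)=\{Y^m(x):Y\in\mathcal W\}$. Then, for almost every profile,*

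$$
\{(Y^1(x^1),\dots,Y^M(x^M)):Y\in\mathcal W\}=E_1(x^1)\times\dots\times E_M(x^M).
$$

*Proof.* Fix $m$ and $x^1,\dots,x^{m-1}$. The tuples with $Y^j(x^j)=0$ for all $j<m$ form a subspace $\mathcal W'$ of finite codimension. Let $N$ be the set of $x$ at which $\{Y^m(x):Y\in\mathcal W'\}\ne E_m(x)$.

For any $x$, apply Lemma A.4 to the functions $t\mapsto(\Phi^m_t)^*Y^m(x)$, with $V$ and $V'$ coming from $\mathcal W$ and $\mathcal W'$. It gives $\Phi^m_t(x)\notin N$ for almost every $t$. By Fubini's theorem, $\Phi^m_{-t}(N)$ is null for some $t$, so $N$ is null.

By Fubini's theorem again, for almost every profile and every $m$, adding the evaluation at $x^m$ to the first $m-1$ evaluations raises the rank by $\dim E_m(x^m)$. The left side of the claimed equality is contained in the right side, and their dimensions now agree. ∎

## Appendix B: Omitted Proofs

### B.1 Proof of Proposition 4.1

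The summary is continuous, by continuous dependence of solutions on the payoff path. By (3), it determines $\phi_z(x^m)$ for every $z\in Z_m$, where $\phi_z$ is the function associated with $R_m$. Suppose that $x$ and $x'$ agree in these values and in their projections onto $Z_m^\perp$. Then $z=x'-x$ lies in $Z_m$, and

$$
0=\phi_z(x')-\phi_z(x)=\int_0^1z^\top R_m(x+sz)^{-1}z\,ds.
$$

Hence $z=0$. The summary thus determines the profile, and (1) determines its future under any $w$. ∎

### B.2 Proof of Theorem 4.2

Let $\mathbf X_b(\mathbf x)=(R_m(x^m)b)_m$, and let $\Gamma$ be the group generated by the maps $\exp\mathbf X_b$. Since $(\exp\mathbf X_b)^{-1}=\exp\mathbf X_{-b}$, each element of $\Gamma$ is realized by a history of finitely many constant payoffs, each lasting one unit of time.

**Step 1: histories move the profile in $n_\star$ directions.** Let $\mathcal W$ be the span of the tuples $g^*\mathbf X_b-\mathbf X_b$ with $g\in\Gamma$. It is invariant under pullback by any $k\in\Gamma$, because

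$$
k^*(g^*\mathbf X_b-\mathbf X_b)=\big((g\circ k)^*\mathbf X_b-\mathbf X_b\big)-\big(k^*\mathbf X_b-\mathbf X_b\big).
$$

Its components lie in $\mathcal V_0$ by Lemma A.1, so their pullbacks decay by Lemma A.2. By Lemmas A.3 and A.5, its values at almost every profile form the space $\prod_mR_m(x^m)Z_m^\perp$.

For $b\in\mathcal T$, the vector $\mathbf X_b(\mathbf x)$ lies in this product exactly when $b\in\bigcap_mZ_m^\perp=Z_+^\perp$. The vectors $\mathbf X_b(\mathbf x)$ therefore add $\dim Z_+$ dimensions. So the vectors $g^*\mathbf X_b(\mathbf x)$ span a space of dimension $n_\star$ at almost every profile.

**Step 2: the aggregate trajectory determines the profile locally.** Put $F_t(\mathbf x)=\sum_m\pi_m\Phi^m_t(x^m)$. Let $\mathcal W$ now be the span of the tuples of one-forms $(\pi_m(\Phi^m_t)^*dx_i)_m$, for $t\in\mathbb R$ and $1\le i\le K$. This space is invariant, its pullbacks decay by Lemma A.2, and each $E_m(x)$ is the whole cotangent space. By Lemma A.5, at almost every profile there are times $t_1,\dots,t_l$ for which $F=(F_{t_1},\dots,F_{t_l})$ has injective derivative.

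Let $\mathcal O$ be the set of profiles at which this holds and the span in Step 1 has dimension at least $n_\star$. It is open and has full measure.

**Step 3: a smaller summary confuses two histories.** Fix $\mathbf x_0\in\mathcal O$. Choose $n_\star$ fields $g_j^*\mathbf X_{b_j}$ that are independent at $\mathbf x_0$. For $s\in\mathbb R^{n_\star}$, let $\Psi(s)$ be the image of $\mathbf x_0$ under the composition of the maps $g_j^{-1}\circ\exp(s_j\mathbf X_{b_j})\circ g_j$. Then $F\circ\Psi$ has injective derivative at zero, so it is injective on a closed ball of some radius $r>0$. By compactness,

$$
2\varepsilon:=\min_{\|s\|=r}\ \max_j\|F_{t_j}(\Psi(s))-F_{t_j}(\Psi(-s))\|>0.
$$

Let $\tau=\max(0,-t_1,\dots,-t_l)$. Let $H_s$ be the history that realizes $\Psi(s)$ as above and then applies the payoff $-\tau a$ for one unit of time. These histories have a common length and depend continuously on $s$. After $H_s$, the aggregate under $w\equiv a$ at time $\tau+t_j\geq0$ is $F_{t_j}(\Psi(s))$.

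The Borsuk–Ulam theorem states that a continuous map from a sphere in $\mathbb R^{n_\star}$ to $\mathbb R^n$, with $n<n_\star$, identifies two antipodal points. So a predictor with fewer than $n_\star$ variables gives the same forecast after $H_s$ and $H_{-s}$ for some $\|s\|=r$. One of the two forecasts errs by at least $\varepsilon$. This proves part 2 for any $T>\tau+\max_jt_j$. Together with Proposition 4.1, it proves part 1.

**Step 4: analytic responses.** The independence of the vectors $g_j^*\mathbf X_{b_j}(\mathbf x_0)$ is certified by a nonzero minor. This minor is an analytic function of the payoff vectors that define the $g_j$, so it is nonzero at some arbitrarily small values of them. Likewise, a nonzero maximal minor of $DF(\mathbf x_0)$ is analytic in $(t_1,\dots,t_l)$, so it is nonzero somewhere in $(0,T)^l$. Step 3, with these choices, $\tau=0$, and $r$ small, proves part 3. ∎

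### B.3 Proof of Corollary 4.3

Suppose that $R_m^{-1}=\nabla^2h_m$ for all $m$. With $y=\Pi_{\mathcal T}\int p_t\,dt$, we have $\nabla h_m(x^m)=\nabla h_m(x^m_0)+y$. Every $y\in\mathcal T$ arises from a history, so the injective local diffeomorphism $\nabla h_m$ maps onto $\mathcal T$. Using Legendre transforms, define

$$
\Lambda(y)=\sum_m\pi_mh_m^*\big(\nabla h_m(x_0^m)+y\big).
$$

Then $\bar x=\nabla\Lambda(y)$ and $\bar R=\nabla^2\Lambda(y)\succ0$ on $\mathcal T$. Hence $\bar x$ determines $y$, and $\bar R^{-1}=\nabla^2\Lambda^*(\bar x)$.

Conversely, suppose that $\bar R(\mathbf x)=R_\star(\bar x)$ on the reachable profiles. At any such profile, the aggregate of $\exp(\mathbf X_b)(\mathbf x)$ is a local diffeomorphism in $b\in\mathcal T$ near zero. So the reachable aggregates form an open set on which $R_\star$ is smooth. By uniqueness of solutions, $\bar x$ is an exact summary, and Theorem 4.2 gives $n_\star\le d$. But with $\rho_m=d-\dim Z_m$,

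$$
n_\star-d=\sum_m\rho_m-\dim\bigcap_mZ_m^\perp\ \ge\ \sum_m\rho_m-\min_m\rho_m .
$$

Since $M\ge2$, every $\rho_m$ is zero.

If there is no shared response, two reachable profiles have the same aggregate but different velocities $\bar Rb$ for some $b$. Under the constant payoff $b$, their aggregates at time $\delta$ differ by at least $2c\delta$, for some $c>0$ and all small $\delta$. Both receive the same prediction, which gives the bound. ∎

### B.4 Proof of Theorem 4.4

**A family of payoff cycles.** Fix $q\in\Delta^\circ$. By Lemma A.3, choose $\rho$ fields $g_j^*X_{b_j}-X_{b_j}$ that are independent at $q$. For $s\in\mathbb R^\rho$, let $\gamma_s$ be the composition of the maps

$$
\exp(-s_jX_{b_j})\circ g_j^{-1}\circ\exp(s_jX_{b_j})\circ g_j,\qquad 1\le j\le\rho.
$$

Then $\gamma_0$ is the identity, and $s\mapsto\gamma_s(q)$ has injective derivative at zero. Choose $r,\beta>0$ with $\|\gamma_s(q)-\gamma_{-s}(q)\|\ge\beta$ whenever $\|s\|=r$. Let $Q\subset\Delta^\circ$ be a compact neighborhood of $\{\gamma_s(q):\|s\|\le r\}$.

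Derivatives at a vertex commute by Lemma A.1, so $D\gamma_s=I$ at every vertex. Thus $\theta\mapsto\gamma_{\theta s}$, for $0\le\theta\le1$, is the flow of a time-dependent field $Y_{\theta,s}\in\mathcal V_0$. By smoothness, $\operatorname{Lip}(\tilde Y_{\theta,s})$ is uniformly bounded for $\|s\|\le r$. The conjugate $\Phi_{-t}\circ\gamma_{\theta s}\circ\Phi_t$ is the flow of $\Phi_t^*Y_{\theta,s}$. Lemma A.2, applied on a compact neighborhood of $Q$, gives

$$
\|\Phi_{-t}\circ\gamma_s\circ\Phi_t(x)-x\|\le Be^{-\lambda|t|} \tag{5}
$$

for $x\in Q$, $\|s\|\le r$, and all sufficiently large $|t|$.

**Recording.** Start group $m$ at $\Phi_{-mL}(q)$. For $\mathbf s=(s^1,\dots,s^M)$ with $\max_j\|s^j\|=r$, let $H_{\mathbf s}$ be the history that applies $\Phi_{-jL}\circ\gamma_{s^j}\circ\Phi_{jL}$ for $j=1,\dots,M$ in turn.

Track group $m$ through the point $q_m=\Phi_{mL}(x^m)$, which starts at $q$. Block $j$ acts on $q_m$ by $\Phi_{-t}\circ\gamma_{s^j}\circ\Phi_t$ with $t=(j-m)L$. While $q_m$ stays in $Q$, (5) shows that the blocks $j\ne m$ move it by $O(e^{-\lambda L})$ in total. Block $m$ applies $\gamma_{s^m}$, which is uniformly Lipschitz. For large $L$, induction on the blocks keeps $q_m$ in $Q$, and its final value is

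$$
q_m(\mathbf s)=\gamma_{s^m}(q)+O(e^{-\lambda L}).
$$

All implied constants are independent of $M$, $m$, and $\mathbf s$.

**Replay.** After $H_{\mathbf s}$, apply the payoff $a$. By Lemma A.2 and a geometric sum, the aggregate at time $jL$ is

$$
\frac1M\sum_m\Phi_{(j-m)L}\big(q_m(\mathbf s)\big)=\frac1M\Big[(j-1)e_1+(M-j)e_K+\gamma_{s^j}(q)+O(e^{-\lambda L})\Big].
$$

Fix $L$ so large that the remainder in the brackets has norm at most $\beta/4$.

The vectors $\mathbf s$ form the sphere of a norm on $\mathbb R^{\rho M}$. By the Borsuk–Ulam theorem, a predictor with fewer than $\rho M$ variables has the same summary for some $H_{\mathbf s}$ and $H_{-\mathbf s}$. Choose $j$ with $\|s^j\|=r$. The two aggregates at time $jL$ differ by at least $\beta/(2M)$, so the claim holds with $c=\beta/4$. ∎

### B.5 Proof of Proposition 5.1

**Part 1.** For distinct $i,j\in S$, the dynamics give $\frac{d}{dt}\log(x_i/x_j)=c_{ij}(p_i-p_j)$ for every $p$. Hence $e_i-e_j\in Z(R)$.

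Conversely, let $R\nabla\phi=z$. By Lemma A.1, $\tilde R=R_0^{-1}R$ extends smoothly to $\Delta$. Its determinant is at least $\kappa^{-d}$, so its inverse is smooth too. Since $R=\tilde R^\top R_0$, the vector $u=R_0\nabla\phi=\tilde R^{-\top}z$ is smooth on $\Delta$.

We have $d\phi=\sum_ju_j\,dx_j/x_j$, and hence $\sum_jdu_j\wedge dx_j/x_j=0$. Multiply by $x_i$ and approach the relative interior of the facet $\{x_i=0\}$. This gives $du_i\wedge dx_i=0$ there, so $u_i$ is constant on the facet. Row $i$ of $R\nabla\phi=z$ reads

$$
z_i=\sum_{j\ne i}c_{ij}(x_ju_i-x_iu_j).
$$

At $e_k$ with $k\ne i$, it gives $z_i=c_{ik}u_i(e_k)$. If $z_i\neq0$, then $c_{ik}$ does not depend on $k$, so $i\in S$.

**Part 2.** Suppose that $0\ne z\in Z(\alpha R)$, and let $\phi_z$ be the function associated with the Hessian response $R$. The form $d\phi_z/\alpha$ is closed, so $d\alpha$ is a multiple of the nowhere vanishing form $d\phi_z$. By (3), $\alpha$ is constant along the trajectories of $X_b$ whenever $z^\top b=0$.

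We choose such a $b$ for which all interior trajectories converge to one vertex. If $z$ is not a multiple of any $e_i-e_j$, some $b$ orthogonal to $z$ has distinct entries, and Lemma A.2 applies after relabeling. If $z$ is a multiple of $e_i-e_j$, take $b=e_k$ with $k\ne i,j$, so that $\dot x_k\ge\kappa^{-1}x_k(1-x_k)$. In either case, continuity at the limiting vertex forces $\alpha$ to be constant, a contradiction.

**Part 3.** Given a subspace $Z$, take $G=R_0^{-1}+\chi\,\Pi_{Z^\perp}$, where $\chi\ge0$ is smooth, nonzero, and compactly supported in $\Delta^\circ$. The response $G^{-1}$ equals $R_0$ near the boundary, so it satisfies Assumption 3.1. The field $Gz$ is a gradient exactly when $\chi\,\Pi_{Z^\perp}z$ is. If $\Pi_{Z^\perp}z\ne0$, this would make $\chi$ constant along all lines orthogonal to that vector, which is impossible because $d\ge2$. Hence $Z(G^{-1})=Z$. ∎

## Appendix C: Limitations

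The lower bounds use Assumption 3.1, so they do not cover projection dynamics. The groups face a common payoff vector and interact only through it; group-specific tastes and imitation across groups are not treated. Theorem 4.2 must exclude some initial profiles, since identical groups that start together stay together. Theorem 4.4 uses groups that start near a vertex and a horizon linear in $M$, and we do not prove a matching upper bound for approximate prediction. All results are theoretical, and we have not measured the size of these effects in data.
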